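# ON THE COMPONENTS OF THE EIGENVALUE INCLUSION SET FORMED FROM THE FIELDS OF VALUES OF A MATRIX AND ITS INVERSE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Manteuffel and Otto used the roots of the orthogonal and residual polynomials of a conjugate gradient iteration to approximate a set $\mathcal G$ that contains the spectrum of the nonsingular preconditioned matrix $M$. This set is the intersection of the field of values of $M$ with the reciprocal of the field of values of $M^{-1}$, and it may be disconnected. We ask what its pieces say about $M$. We show that every component of $\mathcal G$ contains an eigenvalue, and that this can fail if $\mathcal G$ is intersected with a third set of the same kind. When two rays from the origin miss $\mathcal G$ and divide it into two nonempty parts, the eigenvalues in each part are counted by the inertia of a Hermitian matrix. The two corresponding invariant subspaces then meet at an angle greater than $45^\circ$, and this constant is best possible.

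*Key words:* field of values, conjugate gradient method, eigenvalue inclusion set, inertia, spectral projector, matrix sign function

## 1. Introduction

### 1.1. Motivation

Consider a conjugate gradient method for the nonsingular $n\times n$ system $Ax=b$, with a nonsingular preconditioner $C$ and a Hermitian positive definite inner product matrix $B$. Write $M=CA$, and let $\mathcal F_B$ denote the field of values in the $B$-inner product. Manteuffel and Otto [MaOt94] showed that the roots of the orthogonal polynomials of the iteration lie in $\mathcal F_B(M)$, and that the reciprocals of the roots of the residual polynomials lie in $\mathcal F_B(M^{-1})$. From the two sets of roots at step $j$ they built an inner approximation $\mathcal G_j$ to

$$\mathcal G=\mathcal G(M)=\{z\ne0:\ z\in\mathcal F_B(M),\ 1/z\in\mathcal F_B(M^{-1})\}.\tag{1.1}$$

This compact set contains the spectrum and excludes the origin. Unlike a field of values, it can fall into pieces. It consists of two intervals when $M$ is self-adjoint and indefinite, and the approximations computed in [MaOt94] break into crescents and boxes.

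Our question is what these pieces mean. Each component of a union of Gershgorin disks contains a known, positive number of eigenvalues (cf. [Va04]), and each component of a pseudospectrum contains at least one (cf. [TrEm05]). An intersection of two inclusion sets has no evident reason to behave in this way, since the two sets might overlap where there is no spectrum.

In Section 3 we show that this never happens for (1.1): every component of $\mathcal G$ contains an eigenvalue. In Section 4 we suppose that two rays from the origin miss $\mathcal G$ and divide it into two nonempty parts. Any single component of a disconnected $\mathcal G$ can be cut out in this way. We show that a circle or a line separates the two parts, and that the inertia of an associated Hermitian matrix counts the eigenvalues in each. We then show that the spectral projector $P$ of either part satisfies

$$\|P\|_B<\sqrt2,\tag{1.2}$$

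however large $n$ is and however narrow the gaps between the parts are. Section 5 shows that (1.2) is sharp and that the result of Section 3 fails for three fields of values.

The pair of fields in (1.1) was used in hybrid iterative methods in [MaSt96]. Intersections of the sets obtained from several shifted inverses were studied in [HSZ08]. The result closest to (1.2) that we know is due to Crouzeix and Greenbaum [CrGr19], [CrGr26], whose latest constants rest on [LoSc26]. They remove from the field of values the disk about the origin whose radius is the reciprocal of the numerical radius of $M^{-1}$, and prove that what remains is a 4-spectral set. This set contains $\mathcal G$. When it is disconnected, their theorem gives $\|2P-I\|\le4$, that is, $\|P\|\le17/8$, for the projector of any of its pieces. For a part cut out by two rays, (1.2) gives the optimal constant and requires only that the smaller set be divided. We are not aware of earlier results on the existence or the number of eigenvalues in a component of $\mathcal G$.

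### 1.2. Notation

Replacing $M$ by $B^{1/2}MB^{-1/2}$, we take $B=I$ from now on. For general $B$, adjoints, norms, angles and singular values are to be taken in the $B$-inner product. The matrix $M$ is always nonsingular.

| Symbol | Meaning |
|---|---|
| $\langle\cdot,\cdot\rangle$ | Euclidean inner product, linear in the first argument |
| $\Sigma(X)$, $\mathcal F(X)$ | spectrum and field of values of $X$ |
| $\operatorname{Re}X$, $\operatorname{Im}X$ | $(X+X^*)/2$ and $(X-X^*)/2i$ |
| $X<Y$, $X\le Y$ | $Y-X$ is positive definite, positive semidefinite |

We use the following standard facts (cf. [HoJo91]). The set $\mathcal F(X)$ is compact and convex, and it is the convex hull of $\Sigma(X)$ if $X$ is normal. If it has no interior, then $X$ is normal. A boundary point at which it has more than one supporting line is an eigenvalue [Do57]. Whenever the inverses exist,

$$\operatorname{Re}X^{-1}=X^{-*}(\operatorname{Re}X)X^{-1},\tag{1.3}$$

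$$(I-X)^{-1}+(I-X^{-1})^{-1}=I.\tag{1.4}$$

## 2. The Set $\mathcal G$

### 2.1. Rays

By a ray we mean a set $\{re^{i\theta}:r>0\}$. A ray that misses $\mathcal G$ will be called a *gap ray*. Define

$$f(\theta)=\max\{r\ge0: re^{i\theta}\in\mathcal F(M)\cup\{0\}\},$$

$$g(\theta)=\max\{r\ge0: re^{-i\theta}\in\mathcal F(M^{-1})\cup\{0\}\}.$$

**Lemma 2.1.** *For $r>0$, the point $re^{i\theta}$ lies in $\mathcal G$ if and only if $r\le f(\theta)$ and $1/r\le g(\theta)$. In particular, the gap rays are those with $f(\theta)g(\theta)<1$.*

**Proof.** The conditions are clearly necessary. Suppose they hold. Choose a unit vector $x$ with $\langle M^{-1}x,x\rangle=g(\theta)e^{-i\theta}$, and put $y=M^{-1}x$. Then $\|y\|\ge g(\theta)>0$, and

$$\frac{\langle My,y\rangle}{\langle y,y\rangle}=\frac{g(\theta)}{\|y\|^2}\,e^{i\theta}$$

is a point of $\mathcal F(M)$ on the ray with modulus at most $1/g(\theta)\le r$. Since $r\le f(\theta)$, convexity gives $re^{i\theta}\in\mathcal F(M)$. Interchanging $M$ and $M^{-1}$ gives $r^{-1}e^{-i\theta}\in\mathcal F(M^{-1})$. $\square$

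Thus $z\mapsto z/|z|$ maps the compact set $\mathcal G$ onto a compact subset $\Theta$ of the unit circle, and the preimage of each point is connected. It follows that the components of $\mathcal G$ are the preimages of the components of $\Theta$.

### 2.2. Reduction to Normal Matrices

Let $\mathcal S(M)$ be the set of matrices $X$ that have the same characteristic polynomial as $M$ and satisfy

$$\mathcal F(X)\subseteq\mathcal F(M),\qquad \mathcal F(X^{-1})\subseteq\mathcal F(M^{-1}).$$

This set is closed and bounded, and $\mathcal G(X)\subseteq\mathcal G(M)$ for each of its members.

The next lemma uses the one-parameter family of Aluthge transforms [Al90]. It is known that such transforms shrink the field of values and the Frobenius norm (cf. [Ya02], [An04], [AMS05]). We include the short argument.

**Lemma 2.2.** *Let $\mathcal T$ be a nonempty closed subset of $\mathcal S(M)$ that contains a neighborhood in $\mathcal S(M)$ of each of its non-normal members. Then $\mathcal T$ contains a normal matrix.*

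**Proof.** Let $X\in\mathcal T$ have the least Frobenius norm, and suppose that $X$ is not normal. Write $X=UH$ with $U$ unitary and $H>0$, and set

$$X_t=H^tXH^{-t},\qquad 0\le\operatorname{Re}t\le1.$$

We have $X_0=X$ and $X_1=U^*XU$, so $X_t$ is unitarily similar to $X$ on both edges of the strip. For a unit vector $x$ and a complex number $c$, the function $\operatorname{Re}(c\langle X_tx,x\rangle)$ is bounded and harmonic in the strip. By the maximum principle it is at most $\max_{z\in\mathcal F(X)}\operatorname{Re}(cz)$. Hence $\mathcal F(X_t)\subseteq\mathcal F(X)$. The same argument applies to the inverses, so $X_t\in\mathcal S(M)$.

In an orthonormal basis with $H=\operatorname{diag}(h_1,\dots,h_n)$, we have for real $t$

$$\|X_t\|_F^2=\sum_{k,l}|x_{kl}|^2(h_k/h_l)^{2t}.$$

Since $X$ is not normal, it does not commute with $H$, so this function is strictly convex. Its values at $0$ and $1$ agree, and therefore $\|X_t\|_F<\|X\|_F$ for $0<t<1$. But $X_t\in\mathcal T$ for small $t>0$, a contradiction. $\square$

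## 3. The Components

The deformation above shrinks $\mathcal G$ without moving the eigenvalues. We will show that a component cannot disappear as this happens.

### 3.1. Points That Are Not Eigenvalues

We begin with a bound on the curvature of the boundary of a field of values.

**Lemma 3.1.** *Let $D$ be nonsingular with $0\le\operatorname{Re}D^{-1}\le cI$, where $c>0$. Suppose that $0\in\mathcal F(D)$ and that some real $\delta>0$ is an interior point of $\mathcal F(D)$. Then every sufficiently small $w\neq0$ with $\operatorname{Re}(1/w)=c/2$ is an interior point of $\mathcal F(D)$.*

**Proof.** Let $x$ be a unit vector with $\langle Dx,x\rangle=0$. By (1.3), $\operatorname{Re}D\ge0$, so $(\operatorname{Re}D)x=0$, that is, $Dx=-D^*x$. Put $y=D^{-1}x$. Then

$$\langle Dx,y\rangle=-\langle x,Dy\rangle=-1,\qquad \operatorname{Re}\langle x,y\rangle\le c.$$

For small real $s$, the Rayleigh quotient of $D$ at $x+isy$ is therefore

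$$\frac{2is+s^2\langle x,y\rangle}{\|x+isy\|^2}.$$

Its imaginary part is $2s+O(s^2)$ and its real part is at most $cs^2+O(|s|^3)$. So for every small real $t\ne0$, the set $\mathcal F(D)$ contains a point with imaginary part $t$ and real part less than $ct^2/3$. It also contains $\delta+it$. By convexity, for some $t_0>0$ it contains the open set

$$\{\xi+it:\ 0<|t|<t_0,\ \ ct^2/3<\xi<\delta\}.\tag{3.1}$$

If $w=\xi+it$ and $\operatorname{Re}(1/w)=c/2$, then $\xi=c(\xi^2+t^2)/2$. All small nonzero points of this circle lie in (3.1). $\square$

**Lemma 3.2.** *Suppose that $M$ is not normal and that $z_0\in\mathcal G$ is not an eigenvalue. Then there are points $z$ arbitrarily close to $z_0$ such that $z$ is interior to $\mathcal F(M)$ and $1/z$ is interior to $\mathcal F(M^{-1})$.*

**Proof.** After scaling $M$ we may assume that $z_0=1$. Both fields of values have interior points. Let

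$$\mathcal U=\{d:\ 1+td\text{ is interior to }\mathcal F(M)\text{ for some }t>0\},$$

and define $\widehat{\mathcal U}$ in the same way from $M^{-1}$. Since $1$ is an eigenvalue of neither matrix, neither field has a corner there. Each of $\mathcal U$ and $\widehat{\mathcal U}$ is thus the whole plane or an open half-plane whose edge passes through the origin.

If there is a $d\in\mathcal U$ with $-d\in\widehat{\mathcal U}$, then $z=e^{td}$ has the required property for all small $t>0$.

Otherwise $\mathcal U=\widehat{\mathcal U}=\{d:\operatorname{Re}(\eta d)<0\}$ for some $\eta$ with $|\eta|=1$. Put

$$D=\eta(I-M),\qquad \widehat D=\eta(I-M^{-1}).$$

Both matrices are nonsingular. The field of values of each lies in the closed right half-plane, contains $0$, and has a positive number in its interior. By (1.3) and (1.4), the matrices $\operatorname{Re}D^{-1}$ and $\operatorname{Re}\widehat D^{-1}$ are positive semidefinite with sum $cI$, where $c=\operatorname{Re}\eta$. If $c$ were zero, $D$ would be skew-Hermitian and $M$ would be normal. Hence $c>0$, and Lemma 3.1 applies to both $D$ and $\widehat D$.

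Take a small $w\neq0$ with $\operatorname{Re}(1/w)=c/2$. Define $z$ by $w=\eta(1-z)$, and put $\hat w=\eta(1-1/z)$. Then $\hat w$ is small and $1/w+1/\hat w=\bar\eta$, so $\operatorname{Re}(1/\hat w)=c/2$ as well. Thus $w$ is interior to $\mathcal F(D)$ and $\hat w$ is interior to $\mathcal F(\widehat D)$, which is the assertion. $\square$

### 3.2. Existence of an Eigenvalue

**Theorem 3.3.** *For every nonsingular $M$, each connected component of $\mathcal G(M)$ contains an eigenvalue of $M$.*

**Proof.** Suppose that some component contains no eigenvalue. The corresponding component of $\Theta$ is a point or a proper closed arc that contains the direction of no eigenvalue. There are gap rays arbitrarily close to it on both sides. We can therefore find a sector

$$\mathcal V=\{re^{i\theta}:\ r>0,\ \theta_1\le\theta\le\theta_2\}$$

that is bounded by gap rays, meets $\mathcal G(M)$, and contains no eigenvalue. Let

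$$\mathcal T=\{X\in\mathcal S(M):\ \mathcal G(X)\cap\mathcal V\ne\emptyset\}.$$

This set contains $M$. It is closed, because $\mathcal G(M)\cap\mathcal V$ is compact and fields of values depend continuously on the matrix.

Let $X\in\mathcal T$ be non-normal. A point of $\mathcal G(X)\cap\mathcal V$ is interior to $\mathcal V$ and is not an eigenvalue. Lemma 3.2 gives a $z\in\mathcal V$ such that $z$ is interior to $\mathcal F(X)$ and $1/z$ is interior to $\mathcal F(X^{-1})$. By continuity and convexity, $z\in\mathcal G(X')$ for all $X'$ near $X$. Lemma 2.2 now shows that $\mathcal T$ contains a normal matrix $N$.

Let $f$ and $g$ be the functions of Section 2.1 for $N$. By Lemma 2.1, $fg<1$ at $\theta_1$ and $\theta_2$, while $fg\ge1$ at some $\theta_0$ between them. The point $f(\theta_0)e^{i\theta_0}$ is on the boundary of the convex hull of $\Sigma(N)$ and is not an eigenvalue. It therefore lies strictly inside a segment joining two eigenvalues. By the maximality of $f(\theta_0)$, the line of this segment does not pass through the origin, so it has a polar equation $r=\alpha/\cos(\theta-\beta)$ with $\alpha>0$. Both ends of the segment are outside $\mathcal V$, so it crosses every ray of $\mathcal V$. Hence

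$$\log f(\theta)\ge\log\alpha-\log\cos(\theta-\beta),\qquad\theta_1\le\theta\le\theta_2,$$

with equality at $\theta_0$. The right-hand side is convex in $\theta$.

The same argument applies to $g$, which is the function $f$ of the normal matrix $N^{-*}$, whose eigenvalues have the same directions as those of $N$. Thus $\log(fg)$ has a convex minorant on $[\theta_1,\theta_2]$ that agrees with it at $\theta_0$. This minorant is negative at both endpoints and nonnegative at $\theta_0$, which is impossible. $\square$

In particular, $\mathcal G$ has at most $n$ components. They are arranged cyclically about the origin, and if there is more than one, any two neighbors have a gap ray between them.

## 4. Separation of the Spectrum

In this section we assume that two gap rays divide $\mathcal G$ into nonempty parts $\mathcal G'$ and $\mathcal G''$. By Section 3, this says that $\mathcal G'$ consists of one or more consecutive components, but not all of them. We first bring this situation to a standard form by a Möbius transformation.

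### 4.1. Free Disks

By a disk we mean a closed disk on the Riemann sphere. We call a disk $\mathcal D$ *free* for $M$ if $\mathcal D=\{z:|\psi(z)|\ge1\}$ for a Möbius transformation $\psi$ that is finite on $\Sigma(M)$ and satisfies $\|\psi(M)\|<1$. The following properties are familiar from the theory of spectral sets (cf. [vN51], [Da68]).

(i) The half-plane $\{z:\operatorname{Re}(\eta z)\ge a\}\cup\{\infty\}$ is free if and only if $\operatorname{Re}(\eta M)<aI$.

(ii) If $\mathcal D$ is free for $M$ and $\mu$ is a Möbius transformation that is finite on $\Sigma(M)$, then $\mu(\mathcal D)$ is free for $\mu(M)$.

(iii) Every disk contained in a free disk is free.

For (iii), let $\{|\chi|\ge1\}\subseteq\{|\psi|\ge1\}$. Then $\chi\circ\psi^{-1}$ maps the open unit disk into itself, and von Neumann's inequality gives

$$\|\chi(M)\|\le\max_{|w|\le\|\psi(M)\|}|\chi\circ\psi^{-1}(w)|<1.$$

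This also shows that the definition does not depend on the choice of $\psi$. Property (ii) is immediate, and (i) follows on taking $\psi(z)=(\eta z-a+1)/(\eta z-a-1)$.

On a gap ray, Lemma 2.1 allows us to choose $z=re^{i\theta}$ with $r>f(\theta)$ and $1/r>g(\theta)$. The half-line $\{tz:t\ge1\}$ misses the compact convex set $\mathcal F(M)$, so it lies in a closed half-plane that misses $\mathcal F(M)$. Likewise $\{t/z:t\ge1\}$ lies in a closed half-plane that misses $\mathcal F(M^{-1})$. The reciprocal of this second half-plane is a disk containing the segment $[0,z]$.

Our two gap rays, together with $0$ and $\infty$, therefore form a Jordan curve $\Gamma$ made of four consecutive arcs. By (i) and (ii), each arc lies in a free disk that is disjoint from $\mathcal G$.

### 4.2. A Standard Form

The next proof uses the classical fact that four circles touching externally in cyclic order have their points of contact on a circle.

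**Lemma 4.1.** *There is a Möbius transformation $\mu$ that maps $\mathcal G'$ into the open upper half-plane and $\mathcal G''$ into the open lower half-plane, such that $X=\mu(M)$ satisfies*

$$-bI<\operatorname{Re}(\eta X)<aI,\qquad-\frac1b\,I<\operatorname{Re}(\eta X^{-1})<\frac1a\,I\tag{4.1}$$

*for some $a,b>0$ and some $\eta$ with $\operatorname{Re}\eta=1$. It can be chosen from a knowledge of the two rays, $\mathcal F(M)$ and $\mathcal F(M^{-1})$ alone.*

**Proof.** We first work in a coordinate on the sphere that puts a point of $\mathcal G''$ at infinity. The four free disks covering $\Gamma$ are then ordinary bounded disks. Orient $\Gamma$ so that its winding number is $1$ on $\mathcal G'$ and $0$ on $\mathcal G''$.

A *ring* is a cyclic sequence $\mathcal D_1,\dots,\mathcal D_m$ of disks, each contained in one of the original four, in which consecutive disks intersect. Radius zero is allowed. A *loop* of the ring is a closed curve made of $m$ consecutive arcs, the $k$th of which lies in $\mathcal D_k$. The disks and their intersections are convex, so any two loops of a ring are homotopic in the union of its disks. Their winding numbers on $\mathcal G$ therefore agree. We call the ring *separating* if these numbers are $1$ on $\mathcal G'$ and $0$ on $\mathcal G''$.

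A separating ring remains separating if a disk of radius zero is deleted, or if its disks are replaced by subdisks that still form a ring. The original four disks form a separating ring. No ring of one or two disks is separating, because its union is star-shaped.

Take a separating ring with the least possible $m$, so that $m=3$ or $m=4$. By compactness we can replace its disks by subdisks that form a ring with the least sum of radii. All radii are then positive, since $m$ is minimal. No $\mathcal D_k$ meets the interior of a neighbor, for otherwise we could contract $\mathcal D_k$ slightly toward a point that it shares with its other neighbor. Consecutive disks are thus externally tangent. Let $p_k$ be the point of contact of $\mathcal D_k$ and $\mathcal D_{k+1}$. The point $p_1$ lies in neither $\mathcal D_3$ nor $\mathcal D_m$, for otherwise $\mathcal D_2$ or $\mathcal D_1$ could be replaced by $\{p_1\}$.

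Now apply a Möbius transformation that sends $p_1$ to infinity. The disks $\mathcal D_1$ and $\mathcal D_2$ become disjoint half-planes, and the others become bounded disks. If $m=3$, then $\mathcal D_3$ touches the half-planes at the ends of a diameter. We replace it by the two disks that have the halves of this diameter as their diameters. The new ring is still separating, so we may assume that $m=4$.

There is a homothety with center $p_3$ and negative ratio that maps $\mathcal D_3$ onto $\mathcal D_4$. It maps $p_2$ to $p_4$, because the outer normals of the two disks at these points are opposite. Hence $p_3$ lies strictly between $p_2$ and $p_4$. After a translation and a rotation,

$$p_2=a>0,\qquad p_3=0,\qquad p_4=-b<0.$$

Let $w=\mu(z)$ be the resulting coordinate. The edges of the half-planes are distinct parallel lines through $a$ and $-b$. Thus, for some $\eta$ with $\operatorname{Re}\eta=1$,

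$$\mathcal D_2=\{\operatorname{Re}(\eta w)\ge a\}\cup\{\infty\},\qquad\mathcal D_1=\{\operatorname{Re}(\eta w)\le-b\}\cup\{\infty\}.$$

Only one disk has $0$ on its boundary and touches $\mathcal D_2$ externally at $a$, namely the disk with center $a\eta/2$. The same holds at $-b$, with center $-b\eta/2$. That is,

$$\mathcal D_3=\{\operatorname{Re}(\eta/w)\ge1/a\}\cup\{0\},\qquad\mathcal D_4=\{\operatorname{Re}(\eta/w)\le-1/b\}\cup\{0\}.$$

The zero and the pole of $\mu$ lie outside $\mathcal G$, so $X=\mu(M)$ is defined and nonsingular. By (ii) and (iii), all four disks are free for $X$. Properties (i) and (ii) now give (4.1).

The extended real axis is a loop of the final ring, so it separates $\mu(\mathcal G')$ from $\mu(\mathcal G'')$. If $\mu(\mathcal G')$ lies below it, we replace $\mu$ by $-\mu$ and interchange $a$ and $b$. The construction has used only the rays and the two fields of values. $\square$

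### 4.3. Counting the Eigenvalues

A matrix that satisfies (4.1) has no real eigenvalue, since no real number satisfies both pairs of inequalities.

**Lemma 4.2.** *If $X$ satisfies (4.1), then $\operatorname{Im}X$ is nonsingular. The number of its positive eigenvalues equals the number of eigenvalues of $X$ in the upper half-plane, counted with algebraic multiplicity.*

**Proof.** Suppose that $Xx=X^*x=v$ with $x\ne0$. Put $L=\operatorname{Re}(\eta X)$ and $\widehat L=\operatorname{Re}(\eta X^{-1})$. Since $\operatorname{Re}\eta=1$, we have $Lx=v$ and $\widehat Lv=x$, and $\langle v,x\rangle$ is real. By (4.1), the matrices $(aI-L)(bI+L)$ and $(I-a\widehat L)(I+b\widehat L)$ are positive definite. Evaluating their quadratic forms at $x$ and at $v$, respectively, gives

$$ab\|x\|^2+(a-b)\langle v,x\rangle-\|v\|^2>0,$$

$$\|v\|^2-(a-b)\langle v,x\rangle-ab\|x\|^2>0.$$

The left-hand sides add up to zero. This contradiction shows that $\operatorname{Im}X$ is nonsingular.

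Every member of $\mathcal S(X)$ also satisfies (4.1), so the inertia of the imaginary part is locally constant on $\mathcal S(X)$. The members for which it equals the inertia of $\operatorname{Im}X$ form an open and closed subset. By Lemma 2.2, this subset contains a normal matrix $N$. The eigenvalues of $\operatorname{Im}N$ are the imaginary parts of the eigenvalues of $X$. $\square$

**Theorem 4.3.** *Let two gap rays divide $\mathcal G$ into nonempty parts $\mathcal G'$ and $\mathcal G''$. There is a function*

$$q(z)=q_2|z|^2+2\operatorname{Re}(q_1z)+q_0,\qquad q_0,q_2\text{ real},$$

*determined by the rays and the two fields of values, that is positive on $\mathcal G'$, negative on $\mathcal G''$, and has the following property. The Hermitian matrix*

$$Q=q_2M^*M+2\operatorname{Re}(q_1M)+q_0I$$

*is nonsingular, and its numbers of positive and negative eigenvalues are the numbers of eigenvalues of $M$ in $\mathcal G'$ and in $\mathcal G''$, counted with algebraic multiplicity.*

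**Proof.** Write the map of Lemma 4.1 as $\mu(z)=(\alpha z+\beta)/(\gamma z+\delta)$, and put

$$q(z)=\operatorname{Im}\big[\overline{(\gamma z+\delta)}(\alpha z+\beta)\big]=|\gamma z+\delta|^2\operatorname{Im}\mu(z).$$

Then $Q=(\gamma M+\delta I)^*(\operatorname{Im}X)(\gamma M+\delta I)$. The result follows from Lemma 4.2 and Sylvester's law of inertia. $\square$

The curve $q=0$ is a circle or a line. If it is the circle $|z-c|=r$, the theorem says that the number of eigenvalues of $M$ inside it equals the number of singular values of $M-cI$ that are less than $r$.

### 4.4. The Invariant Subspaces

Relative to its range and the orthogonal complement of its range, a projector $P\ne0,I$ has the form

$$P=\begin{bmatrix}I&R\\0&0\end{bmatrix},\qquad\text{and}\qquad\|P-P^*\|=\|R\|,\quad\|P\|^2=1+\|R\|^2.\tag{4.2}$$

The smallest angle $\vartheta$ between its range and its null space satisfies $\sin\vartheta=1/\|P\|$ (cf. [Sz06]).

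We will use Newton's iteration for the matrix sign function ([Ro80]; [Hi08], Theorem 5.6). If $S_0$ has no eigenvalue on the imaginary axis, the iterates $S_{k+1}=(S_k+S_k^{-1})/2$ converge to $\operatorname{sign}(S_0)=2P-I$, where $P$ is the spectral projector of $S_0$ for the right half-plane.

**Lemma 4.4.** *If $X$ satisfies (4.1), then its spectral projector $P$ for the upper half-plane satisfies $\|P\|<\sqrt2$.*

**Proof.** We may assume that $P\ne0,I$. Consider

$$Y=\frac{(X-aI)(X+bI)X^{-1}}{a+b}=\frac{X-abX^{-1}+(b-a)I}{a+b}.\tag{4.3}$$

The scalar map in (4.3) preserves the sign of the imaginary part. Thus $Y$ is nonsingular, and $P$ is also its spectral projector for the upper half-plane. We claim that

$$\|\operatorname{Re}(\eta Y)\|<1,\qquad\|\operatorname{Re}(\bar\eta Y^{-1})\|<1.\tag{4.4}$$

The first inequality holds because $\operatorname{Re}(\eta X)$ and $-ab\operatorname{Re}(\eta X^{-1})$ both lie strictly between $-bI$ and $aI$.

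For the second, let $K$ be either $X/a$ or $-X/b$. By (4.1), both $\eta(I-K)$ and $\eta(I-K^{-1})$ have positive definite real parts. By (1.3), so do $\bar\eta(I-K)^{-1}$ and $\bar\eta(I-K^{-1})^{-1}$. By (1.4), these last two real parts add up to $I$. Hence

$$0<\operatorname{Re}\big(\bar\eta(I-K)^{-1}\big)<I.$$

Since $Y^{-1}=(I+X/b)^{-1}-(I-X/a)^{-1}$, this proves (4.4).

Write $\eta=e^{i\varphi}/\cos\varphi$ with $|\varphi|<\pi/2$, and put $Z_0=e^{i\varphi}Y$. Then (4.4) becomes

$$\|\operatorname{Re}Z_0\|<\cos\varphi,\qquad\|\operatorname{Re}Z_0^{-1}\|<\cos\varphi.\tag{4.5}$$

No eigenvalue meets the real axis during the rotation from $Y$ to $Z_0$. Otherwise $Z_0$ would have an eigenvalue $z=re^{it}$ with $r$ real and $|t|\le|\varphi|$. We would then have $\operatorname{Re}z\,\operatorname{Re}(1/z)=\cos^2t\ge\cos^2\varphi$, contrary to (4.5). So $P$ is the spectral projector of $Z_0$ for the upper half-plane.

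By (4.5), $Z_0$ satisfies (4.1) with $a=b=\eta=1$. For these values, (4.4) says that the map (4.3) preserves (4.1). Consequently all the iterates

$$Z_{k+1}=\tfrac12(Z_k-Z_k^{-1})$$

satisfy $\|\operatorname{Re}Z_k\|<1$. The matrices $S_k=-iZ_k$ are Newton iterates for the sign function, so $Z_k\to i(2P-I)$. In the limit we obtain $\|R\|=\|P-P^*\|\le1$.

Finally, let $E=\operatorname{diag}((1+\varepsilon)I,I)$ in the block form (4.2). For small $\varepsilon>0$, the matrix $EXE^{-1}$ still satisfies the strict inequalities (4.1). Its projector has the off-diagonal block $(1+\varepsilon)R$, so $(1+\varepsilon)\|R\|\le1$. Hence $\|R\|<1$ and $\|P\|<\sqrt2$. $\square$

**Theorem 4.5.** *Let two gap rays divide $\mathcal G$ into nonempty parts $\mathcal G'$ and $\mathcal G''$, and let $P$ be the spectral projector of $M$ for the eigenvalues in $\mathcal G'$. Then $P\neq0,I$ and*

$$\|P\|<\sqrt2.$$

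*Equivalently, the invariant subspaces belonging to the two parts are nonzero, and the smallest angle between them exceeds $45^\circ$. This holds in particular when $\mathcal G$ is disconnected and $\mathcal G'$ is any one of its components.*

**Proof.** Both parts contain eigenvalues by Theorem 3.3. With $\mu$ as in Lemma 4.1, $P$ is the spectral projector of $\mu(M)$ for the upper half-plane. Lemma 4.4 gives the bound. $\square$

### 4.5. Implications

If $\mathcal G$ has the largest possible number $n$ of components, then every eigenvalue is simple and has condition number less than $\sqrt2$.

For an indefinite matrix, the natural rays to try are the two halves of the imaginary axis. They lead to a test that involves only two norms.

**Corollary 4.6.** *Suppose that $\|\operatorname{Im}M\|\,\|\operatorname{Im}M^{-1}\|<1$. Then $M$ has no eigenvalue on the imaginary axis, and $M$ and $\operatorname{Re}M$ have the same numbers of eigenvalues in the open right and left half-planes. Moreover, $\|\operatorname{sign}(M)\|<1+\sqrt2$.*

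**Proof.** Choose $a>\|\operatorname{Im}M\|$ with $1/a>\|\operatorname{Im}M^{-1}\|$. Then $X=iM$ satisfies (4.1) with $b=a$ and $\eta=1$, and $\operatorname{Im}X=\operatorname{Re}M$. Apply Lemmas 4.2 and 4.4, noting that (4.2) gives $\|2P-I\|=\|R\|+\sqrt{1+\|R\|^2}$. $\square$

Theorem 4.5 has a converse once polynomial preconditioning is allowed. The angle $45^\circ$ decides exactly which groups of eigenvalues can be isolated.

**Corollary 4.7.** *Partition $\Sigma(M)$ into nonempty sets $\Sigma'$ and $\Sigma''$, and let $P$ be the spectral projector for $\Sigma'$. The following are equivalent.*

*(a) There is a polynomial $p$ such that $p(M)M$ is nonsingular and some component of $\mathcal G(p(M)M)$ contains $\lambda p(\lambda)$ for every $\lambda\in\Sigma'$ and for no $\lambda\in\Sigma''$.*

*(b) $\|P\|<\sqrt2$.*

**Proof.** If (a) holds, then $P$ is the spectral projector of $p(M)M$ for that component, and Theorem 4.5 gives (b). Conversely, Hermite interpolation gives a polynomial $p$ with $p(M)M=2P-I$. This matrix is its own inverse, and under (b) its imaginary part has norm $\|P-P^*\|<1$. By Lemma 2.1, both halves of the imaginary axis are gap rays. Hence $1$ and $-1$ lie in different components. $\square$

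## 5. Examples

### 5.1. An Involution

For $\sigma>0$, let

$$M=M^{-1}=\begin{bmatrix}1&2\sigma\\0&-1\end{bmatrix}.$$

Both fields of values are the elliptical disk with foci $\pm1$ and semiminor axis $\sigma$. By Lemma 2.1, $\mathcal G$ has two components when $\sigma<1$ and is connected when $\sigma\ge1$. The projector for the eigenvalue $1$ is $(M+I)/2$, with norm $\sqrt{1+\sigma^2}$. The components therefore merge exactly when the angle between the eigenvectors falls to $45^\circ$. Letting $\sigma$ increase to $1$ shows that the constants in Theorem 4.5 and Corollary 4.6 cannot be lowered.

### 5.2. Three Fields of Values

For a shift $\tau\notin\Sigma(M)$, the set

$$\mathcal F_\tau=\{z:\ 1/(z-\tau)\in\mathcal F((M-\tau I)^{-1})\}$$

contains the spectrum [HSZ08]. We regard it as a subset of the Riemann sphere and put $\mathcal F_\infty=\mathcal F(M)$, so that $\mathcal G=\mathcal F_\infty\cap\mathcal F_0$. A Möbius transformation $\mu$ that sends two distinct shifts $\tau$ and $\tau'$ to $0$ and $\infty$ maps $\mathcal F_\tau\cap\mathcal F_{\tau'}$ onto $\mathcal G(\mu(M))$. Theorem 3.3 therefore holds for the intersection of any two of these sets.

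It fails for three. Let

$$M=\begin{bmatrix}1&2r\\0&1\end{bmatrix},\qquad\sqrt3<r<2.$$

The field of values of $(M-\tau I)^{-1}$ is the disk with center $1/(1-\tau)$ and radius $r/|1-\tau|^2$. In the coordinate $w(z)=1/(1-z)$, this gives

$$\mathcal F_\tau=\{z:\ |w(z)-w(\tau)|\ge1/r\},$$

and the same formula holds for $\tau=\infty$. The only eigenvalue is at $w=\infty$.

Take the shifts $\infty$, $0$ and $e^{i\pi/3}$. Their images $0$, $1$ and $e^{i\pi/3}$ are the vertices of an equilateral triangle with side $1$. Since $1/2<1/r<1/\sqrt3$, the three excluded disks cover the sides of the triangle but not its center. The center corresponds to $z=e^{2\pi i/3}$. This point lies in a component of $\mathcal G\cap\mathcal F_{e^{i\pi/3}}$ that contains no eigenvalue.

### 5.3. Larger Convex Sets

Theorem 3.3 also requires the fields of values themselves. Take $M=I$, and enlarge $\mathcal F(M)$ and $\mathcal F(M^{-1})$ to the segments $[1,i]$ and $[1,-i]$. The first segment meets the reciprocal of the second only at $1$ and $i$, so $\{i\}$ is a component without an eigenvalue.

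## 6. Concluding Remarks

The set $\mathcal G$ was introduced to enclose the spectrum while avoiding the origin. We have seen that it also has the main features of a Gershgorin set: every component contains an eigenvalue, and the eigenvalues in a component can be counted. In addition, a component can separate from the rest only if its invariant subspace is well conditioned.

These results concern $\mathcal G$ itself. The sets $\mathcal G_j$ computed from the roots lie inside $\mathcal G$, so a gap in $\mathcal G_j$ only suggests where to look for a gap ray. By Section 4.1, such a ray can be certified by checking that two Hermitian matrices are definite, one formed from $M$ and one from $M^{-1}$.

Theorem 4.5 applies to runs of consecutive components. This covers every splitting when $\mathcal G$ has at most three components. We have not determined whether the bound $\sqrt2$ also holds for a union of nonconsecutive components, such as the first and third of four.
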